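\documentclass[12pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\one}{{\bf 1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\law}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\par\vspace{2mm}}

\title{Quadratic inference functions for longitudinal survey data at a sparse parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of the quadratic inference function (QIF) assumes that the extended quasi-score has a nonsingular covariance matrix. We show that, in ordinary logistic and Poisson models, this matrix loses rank precisely when the time-varying covariates have no effect, which is a configuration that variable selection is meant to detect. Under a joint model-design framework, we obtain the limiting distribution of the survey-weighted QIF estimator with no assumption on the rank. The estimator is always $\sqrt n$-consistent, and it is asymptotically linear if and only if the rank is maximal at the true parameter. In an exchangeable model, the unpenalized estimator can be exactly zero with probability close to one, and the usual chi-squared limit of the QIF test is replaced by the positive part of the largest eigenvalue of a rank-one matrix minus a Wishart matrix. The SCAD-penalized estimator nevertheless remains sparse and asymptotically normal. A ridge term $\epsilon_n\to0$ restores standard inference if $n\epsilon_n\to\infty$, and this condition is sharp.
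\end{abstract}

\noindent{\em AMS classification}: Primary 62F12; secondary 62D05.

\noindent{\em Keywords}: Continuous updating; informative sampling; longitudinal data; quadratic inference functions; singular covariance matrix; variable selection.

\section{Introduction}

Longitudinal surveys record two kinds of covariates. Some, such as sex or age at entry, are the same at every wave, as is the intercept. Others, such as income or smoking status, change between waves. An analyst who selects variables has to allow for the possibility that no covariate of the second kind is relevant.

The quadratic inference function (QIF) of \cite{qll} fits a marginal model to such data by combining several estimating functions, weighted by the inverse of their empirical second-moment matrix $C_n(\beta)$. It is an instance of the continuously updated criterion of \cite{hhy}. Its attractions are that it matches the generalized estimating equation (GEE) when the working correlation is correct, and that differences of its minima behave like likelihood ratio statistics. A survey-weighted version was developed in \cite{dqr1}. In \cite{dqr2} it was combined with the SCAD penalty of \cite{fl}, under the assumption that the smallest eigenvalue of $C_n(\beta)$ is bounded away from zero over the parameter space.

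We ask whether this assumption is compatible with sparsity, and what the QIF does when it is not. With an exchangeable working correlation and an intercept, $C_n(\beta)$ is singular whenever the time-varying covariates have zero coefficients. For a nonlinear link its rank is larger at the neighbouring points, so that the criterion is discontinuous at the true parameter. The simulation model of \cite{dqr2} has no intercept and no other time-invariant covariate, and so it does not meet the difficulty.

Singular weight matrices have been noticed before. In \cite{pl}, linear dependencies caused by time-invariant covariates are mentioned and a generalized inverse is allowed, but the limit theory assumes a positive definite population matrix. Shrinkage of $C_n$ was proposed in \cite{hs}. In econometrics, \cite{ps} treat singularities of a known form, and \cite{ag} construct tests that are robust to singularity. The works closest to ours are \cite{grant,gs} and \cite{mns}. The first two show, under conditions on the order of the singularity, that the continuously updated criterion has a chi-squared limit along sequences of parameter values approaching a singular point. The third shows, for linear instrumental variables and a fixed sample, that the criterion is lower semicontinuous and that points where the rank drops must be examined separately when it is minimized. To our knowledge, the distribution of the minimizer at such a point has not been obtained, even for independent observations. It requires control of the criterion along all directions and rates of approach at once.

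We obtain this distribution for any analytic link, any basis matrices and any order of singularity, under designs that may be informative. Singularity itself turns out to be harmless, whereas a drop in rank always destroys asymptotic linearity. The effect can be large. Consider a logistic model with $p$ time-invariant covariates, one time-varying covariate and a correct exchangeable working correlation. If $\xi$ is the normal limit of the standardized GEE estimator of the last coefficient, then, under the conditions of Theorem \ref{wishart}, the limit of the {\em unpenalized} QIF estimator is
$$\xi\, I(\xi^2>\chi^2_p),\qquad \chi_p^2\mbox{ independent of }\xi .$$
With $p=10$, an effect of three standard errors is estimated as exactly zero more than half of the time.

Section \ref{model} describes the model and the designs. In Section \ref{qif} we locate the singular points, derive the general limit, characterize asymptotic linearity and work out the exchangeable case. Section \ref{penal} deals with the SCAD-penalized estimator and with a ridge correction. Some limiting probabilities are evaluated in Section \ref{numerical}.

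\section{The model and the design: assumptions and notations}
\label{model}

The finite population consists of $N$ independent copies of $(X,y,\zeta)$. Here $y\in\R^m$ is the response, $X$ is an $m\times d$ matrix with rows $x_j^T$, and $\zeta$ is a size measure, which may depend on $y$. The dimensions $m\ge2$ and $d$ are fixed. We apply the mean function $\mu$ entrywise and write
$$e(\beta)=y-\mu(X\beta),\qquad A(\beta)={\rm diag}\{\mu'(x_j^T\beta)\},\qquad A_0=A(\beta_0).$$
The basis matrices are $M_1=I_m,M_2,\ldots,M_L$. The parameter space $\Omega$ is compact, with $\beta_0$ in its interior, and $K$ denotes a positive constant that may change between occurrences.

\vspace{2mm}
$(M_1)$ The function $\mu$ is real-analytic on $\R$, with $\mu'>0$. The law of $X$ does not depend on $n$, it has compact support $\mathcal X$, and $\E(X^TX)>0$.

$(M_2)$ We have $K^{-1}\le\zeta\le K$, $\E\zeta=1$ and $n\le N$. The sample $s$ is selected in one of two ways:
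\begin{itemize}
\item[(a)] by Poisson sampling with $\pi_i=n\zeta_i/N\le1$ and weights $w_i=\pi_i^{-1}$, in which case we put $\omega=1/\zeta$;
\item[(b)] by $n$ draws with replacement, with probabilities proportional to $\zeta_i$ and weights $w_i=\sum_{k\le N}\zeta_k/(n\zeta_i)$, in which case we assume $n/N\to f$ and put $\omega=f+1/\zeta$.
\end{itemize}

$(M_3)$ The law of $(y,\zeta)$ given $X$ may depend on $n$. For some $\beta_n\to\beta_0$, the error $e=e(\beta_n)$ satisfies $\E(e|X)=0$ and $\E(\|e\|^4|X)\le K$, and, almost surely,
$$\E(ee^T|X)\to\Sigma(X)\ge K^{-1}I_m,\qquad \E(\omega ee^T|X)\to\Sigma^*(X).$$

These conditions are in force throughout. Design (b) is the one simulated in \cite{dqr2}, and design (a) with $\zeta=1$ and $n=N$ gives an ordinary independent sample. We say that {\em the law is fixed} if it does not depend on $n$, so that $\beta_n=\beta_0$. All probabilities are joint model-design probabilities, and all estimators are chosen to be measurable.

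Write $\Pn g=N^{-1}\sum_{i\in s}w_i\,g(X_i,y_i,\zeta_i)$, counting repetitions. We use two standard properties of the designs. The first is
\begin{equation}
\E\|\Pn g-\E g\|^2\le Kn^{-1}\E\|g\|^2. \label{D1}
\end{equation}
The second is that, if $\E g_n=0$, $\E\|g_n\|^4=O(1)$ and $\E(\omega g_ng_n^T)\to\Gamma$, then
\begin{equation}
\sqrt n\,\Pn g_n\law\mathcal N(0,\Gamma). \label{D2}
\end{equation}
Under (a), $\Pn g$ is a sum of $N$ independent terms, and these follow from a variance calculation and Lyapunov's theorem. Under (b), the same is done conditionally on the population and then for the population mean, as in \cite{rs}. When the law is fixed, truncation and \eqref{D1} extend \eqref{D2} to every centred square-integrable $g$.

The extended quasi-score of a unit is $q(\beta)=F(\beta)^Te(\beta)$, where
$$F(\beta)=\left(A(\beta)^{-1/2}M_1^TA(\beta)^{1/2}X,\ \ldots,\ A(\beta)^{-1/2}M_L^TA(\beta)^{1/2}X\right)$$
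is an $m\times Ld$ matrix function of $X$ whose first block is $X$. Let $q_n(\beta)=\Pn q(\beta)$ and $C_n(\beta)=\Pn[q(\beta)q(\beta)^T]$. For $\epsilon\ge0$, put
\begin{equation}
Q_n^\epsilon(\beta)=n\,q_n^T(C_n+\epsilon I)^{+}q_n=\sup_{c\in\R^{Ld}}\left\{2\sqrt n\,c^Tq_n(\beta)-c^TC_n(\beta)c-\epsilon\|c\|^2\right\}, \label{sup}
\end{equation}
where $+$ denotes the Moore--Penrose inverse. The survey-weighted QIF is $Q_n=Q_n^0$. Since $q_n$ lies in the range of $C_n$, every generalized inverse gives the same value. By \eqref{sup}, $Q_n$ is lower semicontinuous, so it has a minimizer $\hat\beta_n$ on $\Omega$, the {\em pseudo-QIF estimator}.

We equip the square-integrable functions $a:\mathcal X\to\R^m$ with the inner product $\langle a,b\rangle=\E(a^T\Sigma b)$ and its norm $\|a\|$. The supremum norm on $\mathcal X$ is $\|a\|_\infty$, and $\Pi_V$ is the orthogonal projection on a subspace $V$. Let $H(\beta)$ be the span of the columns of $F(\beta)$, and write $H_0=H(\beta_0)$ and $\Pi_0=\Pi_{H_0}$. For a fixed law, $\dim H(\beta)$ is the rank of $\E[q(\beta)q(\beta)^T]$.

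With $F=F(\beta_0)$, $G=\E(F^TA_0X)$, $C=\E(F^T\Sigma F)$ and $C^*=\E(F^T\Sigma^*F)$, the covariance matrix that the usual theory predicts for $\sqrt n(\hat\beta_n-\beta_0)$ is
\begin{equation}
\Gamma_0=(G^TC^+G)^{-1}G^TC^+C^*C^+G\,(G^TC^+G)^{-1}. \label{Gamma}
\end{equation}
Some statements assume that the working correlation is correct:

\vspace{2mm}
$(W)$ $\Sigma=\phi A_0^{1/2}RA_0^{1/2}$, for a constant $\phi$ and a constant correlation matrix $R$ whose inverse is in the span of $M_1,\ldots,M_L$.

\section{The survey-weighted quadratic inference function with a singular weight matrix}
\label{qif}

We first locate the singular points. Suppose that $x_j=(z^T,t_j^T)^T$, where $z\in\R^p$ is time-invariant and includes the intercept, if there is one, and $t_j\in\R^r$ with $r\ge1$. Partition $\beta=(\gamma,\delta)$ accordingly. Let $T$ be the matrix with rows $t_j^T$, let $\one$ be the vector of $m$ ones, and put $\tilde T=(I_m-m^{-1}\one\one^T)T$. This structure is assumed only where the following condition is invoked.

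\vspace{2mm}
$(T_1)$ The function $\mu$ is not affine, the $M_l$ are linearly independent, and $\E(zz^T)>0$. For almost every $z$, the conditional support of $T$ has nonempty interior.

\begin{proposition}{\rm (The rank drops on a sparse submodel)}
\label{rank}

Assume $(T_1)$ and let $\nu=L-\dim{\rm span}\{M_1^T\one,\ldots,M_L^T\one\}$. Then
$$\dim H(\beta)=Ld\ \mbox{ if }\delta\ne0,\qquad \dim H(\beta)=Ld-p\nu\ \mbox{ if }\delta=0.$$
\end{proposition}

\pf Let $c=(c_1,\ldots,c_L)$ and $g_l(t)=\mu'(x^T\beta)^{1/2}x^Tc_l$, where $x=(z^T,t^T)^T$. The equation $F(\beta)c=0$ reads $\sum_{k,l}(M_l)_{kj}\,g_l(t_k)=0$ for all $j$. If it holds almost surely, then by analyticity it holds for all $T$, for almost every $z$. Varying one $t_k$ at a time gives $\sum_lM_l\{g_l(t)-g_l(t')\}=0$ for all $t,t'$. Hence each $g_l$ is constant in $t$.

Let $\delta\ne0$. If one of these constants were nonzero, $(\mu')^{-1/2}$ would be affine and positive on $\R$, hence constant, which is excluded. Therefore $x^Tc_l=0$ for all $l$, and $c=0$. If $\delta=0$, constancy means that $c_l=(c_l',0)$ with $c_l'\in\R^p$. The equation then becomes $\sum_lM_l^T\one\,c_l'^T=0$, whose solutions form a space of dimension $p\nu$. \eop

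For the exchangeable basis, $\nu=1$. The same is true for the three-matrix AR(1) basis of \cite{qll} with $m\ge3$, because $(M_2+M_3-2I_m)\one=0$. In both cases, if $p\ge1$, the matrix $C_n(\gamma,0)$ is singular in every sample.

We return to the general model. Near a singular point, the QIF rescales nearly vanishing combinations of the columns of $F(\beta)$ to unit variance. The next lemma controls all these combinations together, whatever their order of vanishing. Finite generation of analytic ideals plays a similar role for singular likelihoods in \cite{wat}.

\begin{lemma}
\label{repro}
There exist a bounded linear map $\ell$ from the square-integrable functions to some $\R^k$, and continuous $m\times k$ matrix functions $\Phi_\alpha$ on $\mathcal X$, indexed by multi-indices and satisfying $\|\Phi_\alpha\|_\infty\le K^{1+|\alpha|}$, such that, for all $\beta$ near $\beta_0$ and all $a\in H(\beta)$,
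$$a=\Phi(\beta)\ell(a),\qquad\mbox{where }\ \Phi(\beta)=\sum_\alpha(\beta-\beta_0)^\alpha\Phi_\alpha .$$
In particular, $\|a\|_\infty\le K\|a\|$ and $\|a-\Phi_0\ell(a)\|_\infty\le K\|\beta-\beta_0\|\,\|a\|$.
\end{lemma}

\pf Let $\mathcal O$ be the ring of germs of holomorphic functions at $\beta_0\in\mathbb C^d$, and let $\mathcal M$ be a submodule of $\mathcal O^{Ld}$. We use three classical facts \cite[Chapter II]{gr}.
\begin{itemize}
\item[(i)] Every generating set of $\mathcal M$ contains a finite generating set $f_1,\ldots,f_k$.
\item[(ii)] If functions with germs in $\mathcal M$ converge uniformly on a neighbourhood of $\beta_0$, then the germ of the limit is in $\mathcal M$.
\item[(iii)] For every neighbourhood $U$ of $\beta_0$, there are a smaller one $U'$ and a constant $K$ such that every bounded holomorphic $f$ on $U$ with germ in $\mathcal M$ equals $\sum_i\varphi_if_i$ on $U'$, with $\varphi_i$ holomorphic and $\sup_{U'}|\varphi_i|\le K\sup_U\|f\|$.
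\end{itemize}
By $(M_1)$, $F(\beta;X)$ extends holomorphically in $\beta$ to a bounded complex neighbourhood $U$ of $\beta_0$, and it is jointly continuous on $\bar U\times\mathcal X$. Let $\mathcal M$ be generated by the row vectors $f_b(\beta)=\E[b^TF(\beta)]$, for bounded measurable $b:\mathcal X\to\R^m$. Choose generators $f_{b_1},\ldots,f_{b_k}$ and put $\ell(a)=(\E\, b_i^Ta)_{i\le k}$.

For $X\in\mathcal X$, each row of $F(\cdot\,;X)$ is the uniform limit on $U$ of its averages over shrinking balls around $X$. By (ii), its germ is in $\mathcal M$. In (iii), select the coefficient vector $(\varphi_i)$ of least norm in the Hilbert space of square-integrable holomorphic functions on $U'$. This selection is linear in $f$, and its norm is at most $K\sup_U\|f\|$. Applying it to each row gives
$$F(\beta;X)=\Phi(\beta;X)\,\ell(F(\beta)),$$
where $\ell$ acts on columns. By Cauchy's estimates, the Taylor coefficients of $\Phi$ are continuous in $X$ and obey the stated bound. For real $\beta$ we may replace them by their real parts. Multiplying on the right by $c\in\R^{Ld}$ proves the lemma. \eop

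Let $\cE$ be the finite-dimensional span of the columns of $\Phi_0$, and let $V(\beta)=\Phi_0\ell(H(\beta))\subset\cE$. In an orthonormal basis of $\cE$, $V(\beta)$ is the column space of an analytic matrix $Y(\beta)$. By Lemma \ref{repro}, for $\beta$ near $\beta_0$,
$$V(\beta_0)=H_0,\qquad \dim V(\beta)=\dim H(\beta),\qquad \|\Pi_{V(\beta)}-\Pi_{H(\beta)}\|=O(\|\beta-\beta_0\|).$$

The probabilistic estimates are collected in a second lemma. Write $\Gn(a)=\sqrt n\,\Pn(a^Te)$. For a power series $a(h)=\sum_\alpha h^\alpha a_\alpha$ in $h\in\R^d$, whose coefficients are non-stochastic matrix functions of $X$ with $m$ rows, put $|a|_\rho=\sum_\alpha\rho^{|\alpha|}\|a_\alpha\|_\infty$.

\begin{lemma}
\label{expand}
{\rm (a)} We have $\E\sup_{\|h\|\le\rho}\|\Gn(a(h))\|\le K|a|_\rho$. If $|a_n|_\rho=O(1)$, then, uniformly over $\|h\|\le\rho$ and bounded $v$, with $a=a_n(h)$ and $\beta=\beta_n+v/\sqrt n$,
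\begin{eqnarray*}
\sqrt n\,\Pn[a^Te(\beta)]&=&\Gn(a)-\E(a^TA_0X)v+o_P(1),\\
\Pn[a^Te(\beta)e(\beta)^Ta]&=&\E(a^T\Sigma a)+o_P(1).
\end{eqnarray*}
The last relation also holds with a factor $\omega$ on the left and $\Sigma^*$ on the right.

{\rm (b)} There is $K_n=O_P(1)$ such that $n\|\beta-\beta_n\|^2\le K_n\{1+Q_n^\epsilon(\beta)\}$ for all $\beta\in\Omega$ and $0\le\epsilon\le1$.
\end{lemma}

\pf (a) Apply \eqref{D1} to each term of the series $a(h)^Te$ and sum. This gives the first bound. In the same way, $\Pn-\E$ applied to $a^TA_0X$, $a^Tee^Ta$ or $\omega a^Tee^Ta$ is $O_P(n^{-1/2})$, uniformly in $h$. The two expansions follow from $(M_3)$, dominated convergence and the relation $\sqrt n\{e(\beta)-e\}=-A_0Xv+o(1)$, which holds uniformly on $\mathcal X$.

(b) Let $u_n(\beta)=\Pn[X^Te(\beta)]$. Restricting $c$ in \eqref{sup} to the first block gives
$$n\|u_n(\beta)\|^2\le\Big\{1+\sup_{\beta'\in\Omega}\Pn\|X^Te(\beta')\|^2\Big\}\,Q_n^\epsilon(\beta),$$
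and the factor in braces is $O_P(1)$. Since $\mu'$ is bounded below on compact sets,
$$(\beta-\beta_n)^T\{u_n(\beta_n)-u_n(\beta)\}\ge K^{-1}\lambda_{\min}(\Pn X^TX)\,\|\beta-\beta_n\|^2 .$$
The claim follows because $\sqrt n\,u_n(\beta_n)=O_P(1)$ and $\Pn X^TX\to\E(X^TX)$ in probability. \eop

\subsection{Asymptotic properties}

The limit is a least squares problem in which the space of estimating functions is optimized together with the parameter.

\begin{definition}
For $\Theta\subset\Omega$ with $\beta_0$ in its closure, $\cK(\Theta)$ is the set of pairs $(h,V)$ for which there exist $\beta^{(k)}\in\Theta$ and $\tau_k\downarrow0$ with $(\beta^{(k)}-\beta_0)/\tau_k\to h$ and $\|\Pi_{H(\beta^{(k)})}-\Pi_V\|\to0$.
\end{definition}

We may replace $H$ by $V(\cdot)$ in this definition. The subspaces of $\cE$ form a compact set, so $\cK(\Theta)$ is nonempty. It is closed, and with $(h,V)$ it contains $(sh,V)$ for all $s\ge0$. By continuity of $F$, each of its elements satisfies $H_0\subset V\subset\cE$.

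Define $D:\R^d\to\cE$ by $\langle a,Dh\rangle=\E(a^TA_0X)h$ for $a\in\cE$. The map $\Pi_0D$ is injective, because $Xh\in H_0$ and $\langle Xh,Dh\rangle>0$ for $h\ne0$. Hence, for every $g\in\cE$, the minimum
\begin{equation}
\Psi_\Theta(g)=\min_{(h,V)\in\cK(\Theta)}\|\Pi_V(g-Dh)\|^2 \label{Psi}
\end{equation}
is attained. When $\beta_n=\beta_0+h_0/\sqrt n$, define $Z_n\in\cE$ by $\langle a,Z_n-Dh_0\rangle=\Gn(a)$ for $a\in\cE$. By \eqref{D2}, $Z_n\law Z$, a nondegenerate Gaussian vector in $\cE$ with mean $Dh_0$ and ${\rm Var}\langle a,Z\rangle=\E(a^T\Sigma^*a)$.

\begin{theorem}{\rm (Limiting distribution without a rank condition)}
\label{limit}

Let $\beta_n=\beta_0+h_0/\sqrt n$. Let $\Theta\subset\Omega$ be semialgebraic near $\beta_0$, with $\beta_0$ in its closure. For Lebesgue-almost every $g$, all minimizers in \eqref{Psi} have the same first component $\hat h_\Theta(g)$. If $\check\beta_n\in\Theta$ and $Q_n(\check\beta_n)\le\inf_\Theta Q_n+o_P(1)$, then
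$$\left(Z_n,\ \sqrt n(\check\beta_n-\beta_0),\ Q_n(\check\beta_n)\right)\law\left(Z,\ \hat h_\Theta(Z),\ \Psi_\Theta(Z)\right).$$
The convergence holds jointly for finitely many sets $\Theta$.
\end{theorem}

\pf Uniqueness follows from a familiar envelope argument. The function $\Psi_\Theta^{1/2}$ is 1-Lipschitz, so $\Psi_\Theta$ is differentiable almost everywhere. If $(h,V)$ is a minimizer at a point $g$ of differentiability, then $\|\Pi_V(\cdot-Dh)\|^2$ majorizes $\Psi_\Theta$ and equals it at $g$. Therefore
\begin{equation}
\nabla\Psi_\Theta(g)=2\,\Pi_V(g-Dh). \label{grad}
\end{equation}
Applying $\Pi_0$ determines $\Pi_0Dh$, and hence $h$.

Next we expand the criterion. Let $\beta=\beta_0+h/\sqrt n$ with $\|h\|\le\rho$, and apply Lemma \ref{expand}(a) to $a_n(h)=\Phi(\beta)$, which satisfies $|a_n-\Phi_0|_\rho\to0$. If $a\in H(\beta)$ and $b=\Phi_0\ell(a)$, then $\|\ell(a)\|\le K\|b\|$ for large $n$, by Lemma \ref{repro}. Thus, uniformly in $h$ and $a$,
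$$\sqrt n\,\Pn[a^Te(\beta)]=\langle b,Z_n-Dh\rangle+o_P(1)\|b\|,\qquad \Pn[\{a^Te(\beta)\}^2]=\{1+o_P(1)\}\|b\|^2 .$$
The errors are relative to $\|b\|$, so we can take the supremum in \eqref{sup}. Uniformly over $\|h\|\le\rho$,
\begin{equation}
Q_n(\beta)=\|\Pi_{V(\beta)}(Z_n-Dh)\|^2+o_P(1). \label{local}
\end{equation}

We now show that each $(h',V')\in\cK(\Theta)$ is reached along $\tau=n^{-1/2}$. The same device is used for tangent cones in \cite{drton}. Consider the triples $(\tau,h,\Pi)$ such that $\tau>0$, $\beta=\beta_0+\tau h\in\Theta$ and
$$\Pi=\Pi^T=\Pi^2,\qquad \Pi Y(\beta)=Y(\beta),\qquad {\rm tr}\,\Pi={\rm rank}\,Y(\beta).$$
These equations say that $\Pi=\Pi_{V(\beta)}$. The set of triples is semianalytic near $(0,h',\Pi_{V'})$ and has this point in its closure. By the curve selection lemma \cite{vdm}, it contains a continuous curve converging to the point, and along this curve $\tau$ takes every small positive value. Hence there are non-stochastic $\beta_n'\in\Theta$ with $\sqrt n(\beta_n'-\beta_0)\to h'$ and $V(\beta_n')\to V'$. By \eqref{local},
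\begin{equation}
Q_n(\check\beta_n)\le\|\Pi_{V'}(Z_n-Dh')\|^2+o_P(1). \label{upper}
\end{equation}

It follows from \eqref{upper} and Lemma \ref{expand}(b) that $(Z_n,\sqrt n(\check\beta_n-\beta_0),\Pi_{V(\check\beta_n)},Q_n(\check\beta_n))$ is tight. Let $(Z,h,\Pi_V,Q)$ be a weak limit along a subsequence. By compactness, the distance from $(\sqrt n(\beta-\beta_0),V(\beta))$ to $\cK(\Theta)$ tends to zero uniformly over $\beta\in\Theta$ with $\sqrt n\|\beta-\beta_0\|\le\rho$. So $(h,V)\in\cK(\Theta)$ almost surely, and $Q=\|\Pi_V(Z-Dh)\|^2$ by \eqref{local}. Using \eqref{upper} for a countable dense set of pairs gives $Q\le\Psi_\Theta(Z)$. Therefore $Q=\Psi_\Theta(Z)$ and, since $Z$ has a density, $h=\hat h_\Theta(Z)$. The limits are functions of $Z$, which gives the joint convergence. \eop

We call $\hat\beta_n$ {\em asymptotically linear} if $\sqrt n(\hat\beta_n-\beta_0)=\sqrt n\,\Pn\psi+o_P(1)$ for some centred square-integrable $\psi$. Let $h^*(g)$ be the minimizer of $\|\Pi_0(g-Dh)\|$ over $h\in\R^d$. It is linear in $g$, and $h^*(Z)\sim\mathcal N(h_0,\Gamma_0)$.

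\begin{theorem}{\rm (Characterization of asymptotic linearity)}
\label{iff}

Assume that the law is fixed.

{\rm (a)} The estimator $\hat\beta_n$ is asymptotically linear if and only if $\dim H_0=\max_\beta\dim H(\beta)$. In that case $\sqrt n(\hat\beta_n-\beta_0)\law\mathcal N(0,\Gamma_0)$, whether or not $C$ is singular.

{\rm (b)} If $\dim H_0$ is not maximal and $(W)$ holds, then $\E\|D\hat h_\Omega(Z)\|^2<\E\|Dh^*(Z)\|^2$. In particular, the limiting distribution is not $\mathcal N(0,\Gamma_0)$.
\end{theorem}

\pf We omit $\Omega$ from the notation.

(a) If $\dim H_0$ is maximal, every limit space $V\supset H_0$ equals $H_0$. Then $\cK=\R^d\times\{H_0\}$, and Theorem \ref{limit} gives $\sqrt n(\hat\beta_n-\beta_0)=h^*(Z_n)+o_P(1)$.

For the converse, let $k=\max_\beta\dim H(\beta)$. Gram determinants are analytic in $\beta$, so this maximum is attained arbitrarily close to $\beta_0$. Choose $k$ columns of $Y(\beta)$ whose exterior product is not identically zero. Let $P$ be the first nonzero homogeneous term of the Taylor series of this product at $\beta_0$, and let $j$ be its degree. The set $\cU=\{u:P(u)\ne0\}$ is open and has full measure. If $h\to u\in\cU$ and $\tau\downarrow0$, the exterior product at $\beta_0+\tau h$, divided by $\tau^j$, tends to $P(u)$. Hence, for $u\in\cU$, there is exactly one space $V^u$ with $(u,V^u)\in\cK$, the one with Pl\"ucker coordinates $P(u)$. It has dimension $k$ and depends continuously on $u$.

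Suppose that $\hat\beta_n$ is asymptotically linear. Then $(Z,\hat h(Z))$ is centred and jointly Gaussian, so $\hat h(g)=Bg$ almost everywhere, for a linear map $B$. By continuity of $\Psi$ and compactness, $Bg$ is the first component of a minimizer for {\em every} $g$. For $u\in\cU$ we have $\Psi(Du)=0$, whence $\Pi_0D(u-BDu)=0$. Thus $BD=I_d$, and
\begin{equation}
\Psi(Du+w)=\|\Pi_{V^u}w\|^2,\qquad u\in\cU,\ w\in\ker B. \label{fibre}
\end{equation}
At $g=Du+sw$, compare this value with the one given by $(u+sv,V^{u+sv})$, divide by $s^2$ and let $s\to0$. We obtain $\|\Pi_{V^u}w\|\le\|\Pi_{V^u}(w-Dv)\|$ for all $v\in\R^d$. So $\Pi_{V^u}w$ is orthogonal to the range of $D$. By \eqref{grad}, the same is true of $\nabla\Psi$ almost everywhere. Since $\Psi$ is locally Lipschitz,
\begin{equation}
\Psi(g+Dv)=\Psi(g)\qquad\mbox{for all }g\in\cE,\ v\in\R^d. \label{invariant}
\end{equation}
Fix $u\in\cU$ and take any $w\in V^u$ orthogonal to $H_0$. Since $(0,H_0)\in\cK$, we have $\Psi(w)=0$. This forces $\Pi_0(w-DBw)=0$, so $Bw=0$. By \eqref{fibre} and \eqref{invariant},
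$$\|w\|^2=\Psi(Du+w)=\Psi(w)=0.$$
Therefore $V^u=H_0$ and $\dim H_0=k$.

(b) Under $(W)$, $Dh=\phi^{-1}A_0^{-1/2}R^{-1}A_0^{1/2}Xh$ belongs to $H_0$. For $V\supset H_0$ and $h^*=h^*(Z)$, it follows that
\begin{equation}
\|\Pi_V(Z-Dh)\|^2=\|\Pi_0(Z-Dh^*)\|^2+\|D(h-h^*)\|^2+\|(\Pi_V-\Pi_0)Z\|^2. \label{split}
\end{equation}
A minimizer $(\hat h,V)$ is at least as good as $(s\hat h,V)$ for every $s\ge0$. Hence $\langle D\hat h,D(h^*-\hat h)\rangle=0$, and $\|D\hat h\|^2=\|Dh^*\|^2-\|D(h^*-\hat h)\|^2$. By (a), $\hat h(Z)\ne h^*(Z)$ with positive probability. \eop

\begin{remark}
{\rm Under $(W)$, $h^*(Z)$ is the limit of the survey-weighted GEE estimator. Formula \eqref{split} shows that the QIF adds to the GEE criterion a random penalty, which is zero at $h=0$ and otherwise depends only on the direction of $h$. The gain in (b) is superefficiency of the Hodges type. As for other thresholding rules \cite{lp}, it is paid for at neighbouring parameters; see Remark \ref{scalar}.}
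\end{remark}

\subsection{The exchangeable working correlation}

Let $L=2$, $M_2=\one\one^T-I_m$, $p\ge1$ and $\beta_0=(\gamma_0,0)$. Put $\kappa=\mu''(z^T\gamma_0)/\{2\mu'(z^T\gamma_0)\}$ and consider the following condition.

\vspace{2mm}
$(T_2)$ The random variables $1,\kappa z_1,\ldots,\kappa z_p$ are linearly independent.
\vspace{2mm}

For the logistic link, $\kappa=1/2-\mu(z^T\gamma_0)$, and $(T_2)$ holds as soon as one component of $z$ with a nonzero coefficient has a density given the others. Indeed, a relation $c_0+\kappa z^Tc=0$ then extends analytically to a point where $\kappa=0$. This gives $c_0=0$, and then $c=0$.

Let $\Omega_0=\{\beta\in\Omega:\delta=0\}$ and $\Omega_1=\Omega\setminus\Omega_0$. The QIF statistic for testing $\delta=0$ is
$$LR_n=\min_{\Omega_0}Q_n-\min_\Omega Q_n.$$
Write $h=(h_\gamma,h_\delta)$ and define the $r\times r$ matrix $\cJ$ by $h_\delta^T\cJ h_\delta=\min_{h_\gamma}\|Dh\|^2$. The limit has a closed form under one more condition.

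\vspace{2mm}
$(T_3)$ Condition $(W)$ holds, $\Sigma^*=\omega_0\Sigma$ for a constant $\omega_0$, and $\E(\tilde T^T\tilde T|z)=c(z)\cJ$ for a scalar function $c$.
\vspace{2mm}

The second requirement holds if $\zeta$ is independent of $(X,y)$. The third is automatic for $r=1$. It also holds if $z$ includes an intercept and the $t_j$ are i.i.d. and independent of $z$, because both matrices are then multiples of ${\rm Var}(t_1)$. Under $(T_3)$, the GEE estimator of $\delta$ has asymptotic covariance $\omega_0\cJ^{-1}$.

\begin{theorem}{\rm (Sparsity without a penalty)}
\label{wishart}

Assume $(T_1)$ and $(T_2)$, and let $\beta_n=\beta_0+h_0/\sqrt n$.

{\rm (a)} If $p\ge r$, then $\liminf_nP(\hat\delta_n=0)>0$. If $p<r$, then $P(\hat\delta_n=0)\to0$.

{\rm (b)} Assume also $(T_3)$. Let $\xi\sim\mathcal N(\vartheta,I_r)$, with $\vartheta=\omega_0^{-1/2}\cJ^{1/2}h_{0\delta}$. Let $\mathcal W$ be an independent $r\times r$ Wishart matrix with $p$ degrees of freedom and identity scale. Let $\Lambda$ be the largest eigenvalue of $\xi\xi^T-\mathcal W$ and $\hat v$ a corresponding unit eigenvector. Then
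$$(n/\omega_0)^{1/2}\cJ^{1/2}\hat\delta_n\law\hat v\hat v^T\xi\,I(\Lambda>0),\qquad LR_n/\omega_0\law\max(\Lambda,0).$$
If $p\ge r$, then $P(\hat\delta_n=0)\to P(\|\xi\|^2<\chi^2_{p-r+1})$, where $\chi^2_{p-r+1}$ is independent of $\xi$.
\end{theorem}

\pf We first compute $\cK$. For every $\gamma$, $H(\gamma,0)=H_0$ is spanned by the $p+2r$ columns of $\one z^T$, $\one\one^TT$ and $\tilde T$. For $\delta\ne0$, write $A=A(\beta)$. Then $H(\beta)$ is spanned by the columns of
$$X,\qquad A^{-1/2}\one\one^TA^{1/2}T,\qquad \|\delta\|^{-1}\left(\one-m^{-1}A^{-1/2}\one\one^TA^{1/2}\one\right)z^T .$$
If $\beta\to\beta_0$ and $\delta/\|\delta\|\to u$, the first two blocks tend to a basis of $H_0$. By a Taylor expansion in $\delta$, the third tends to $\kappa\tilde Tuz^T$.

Let $\tilde T_l$ be the $l$-th column of $\tilde T$. The $pr$ functions $\kappa z_k\tilde T_l$ are linearly independent modulo $H_0$. Indeed, centring a linear relation over the $m$ occasions gives $\tilde T(v_0+\kappa\sum_kz_kv_k)=0$, with $v_k\in\R^r$, and all $v_k$ vanish by $(T_1)$ and $(T_2)$. Therefore $H(\beta)$ tends to $V_u=H_0+{\rm span}\{\kappa z_k\tilde Tu:k\le p\}$, and
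$$\cK(\Omega_0)=\{(h,H_0):h_\delta=0\},\qquad \cK(\Omega_1)=\{(h,V_u):\|u\|=1,\ h_\delta\in\R u\}.$$
The set $\cK(\Omega)$ is their union. Write $\Psi_0,\Psi_1$ for the two minima in \eqref{Psi}. By Theorem \ref{limit},
\begin{equation}
P\{\Psi_0(Z)<\Psi_1(Z)\}-o(1)\le P(\hat\delta_n=0)\le P\{\Psi_0(Z)\le\Psi_1(Z)\}+o(1). \label{sandwich}
\end{equation}

(a) Let $\Xi(g)$ be the $p\times r$ matrix with entries $\langle\kappa z_k\tilde T_l,g\rangle$. It maps the orthogonal complement of $H_0$ in $\cE$ onto $\R^{p\times r}$. For $g$ in this complement, $\Pi_{V_u}g=0$ if and only if $\Xi(g)u=0$.

If $p\ge r$, choose $g\perp H_0$ with $\Xi(g)$ injective. Then $\Psi_0(g)=0$. On the other hand, $\Psi_1(g)=0$ would require $h=0$ and $\Xi(g)u=0$, which is impossible. So $\Psi_0<\Psi_1$ on a nonempty open set, which has positive probability.

Now let $p<r$. Given $g$, let $h^0$ attain $\Psi_0(g)$ and put $w=\Pi_0(g-Dh^0)$. Let $\Xi_g=\Xi(g-Dh^0-w)$, and define $b_g\in\R^r$ by $b_g^Tu=\langle w,D(0,u)\rangle$. The vector $b_g$ depends only on $\Pi_0g$, and it takes all values because $\Pi_0D$ is injective. For fixed $\Pi_0g$, the matrix $\Xi_g$ takes all values. So the linear map $g\mapsto(\Xi_g,b_g)$ is onto. As $p+1\le r$, for almost every $g$ there is a unit vector $u$ with $\Xi_gu=0$ and $b_g^Tu\ne0$. For this $u$, we have $\Pi_{V_u}(g-Dh^0)=w$ and
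$$\Psi_1(g)\le\|w-s\,\Pi_{V_u}D(0,u)\|^2=\Psi_0(g)-2s\,b_g^Tu+O(s^2),\qquad s\to0.$$
Thus $\Psi_1<\Psi_0$ almost everywhere, and \eqref{sandwich} proves (a).

(b) Under $(W)$, $\Sigma$ acts on vectors orthogonal to $\one$ as multiplication by a positive function of $z$. Hence functions of the form $f(z)\tilde Tu$ are orthogonal to all multiples of $\one$, and, by $(T_3)$,
$$\langle f\tilde Tu,\ \bar f\tilde T\bar u\rangle=\E(\sigma f\bar f)\,u^T\cJ\bar u$$
for a positive function $\sigma(z)$. Apply the Gram--Schmidt process, with weight $\sigma$, to $1,\kappa z_1,\ldots,\kappa z_p$, and call the last $p$ functions $f_1,\ldots,f_p$. The columns of the matrices $f_k\tilde T\cJ^{-1/2}$ are $pr$ orthonormal elements of $\cE$, orthogonal to $H_0$. Since $Z$ has covariance $\omega_0I$ and mean in $H_0$, their inner products with $\omega_0^{-1/2}Z$ form a $p\times r$ matrix $S$ of independent standard normal variables, independent of $\Pi_0Z$. With $\mathcal W=S^TS$ and $v=\cJ^{1/2}u/\|\cJ^{1/2}u\|$,
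$$\|(\Pi_{V_u}-\Pi_0)Z\|^2=\omega_0\,v^T\mathcal Wv .$$

Put $\xi=\omega_0^{-1/2}\cJ^{1/2}h^*_\delta(Z)$. In \eqref{split}, minimize over $h_\gamma$, drop the first term and divide by $\omega_0$. On $\cK(\Omega_0)$ this leaves $\|\xi\|^2$. On $\cK(\Omega_1)$, with $\omega_0^{-1/2}\cJ^{1/2}h_\delta=sv$, it leaves
$$\|\xi-sv\|^2+v^T\mathcal Wv=(s-v^T\xi)^2+\|\xi\|^2-v^T(\xi\xi^T-\mathcal W)v .$$
The minimum is $\|\xi\|^2-\Lambda$, attained at $sv=\hat v\hat v^T\xi$. The two limits now follow from Theorem \ref{limit}.

If $p\ge r$, then $\Lambda$ has the sign of $\xi^T\mathcal W^{-1}\xi-1$. The ratio $\|\xi\|^2/\xi^T\mathcal W^{-1}\xi$ is $\chi^2_{p-r+1}$ and independent of $\xi$ \cite[Theorem 3.2.12]{muir}. So $P(\Lambda=0)=0$, and \eqref{sandwich} gives the last assertion. \eop

\begin{remark}
{\rm The failure is not an artefact of the generalized inverse. Suppose that the unrestricted fit is confined to $\Omega_1$, where the population matrix is invertible. The same proof shows that the standardized estimator then tends to $\hat v\hat v^T\xi$, and the test statistic to $\omega_0\Lambda$. For $r=1$ the estimator has the usual limit, but the statistic tends to $\omega_0(\xi^2-\chi_p^2)$. Under the null hypothesis, this is negative with probability at least $1/2$. Our results concern minimizers of the criterion, and an iteration that stops at some other point may behave differently.}
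\end{remark}

\begin{remark}
\label{scalar}
{\rm For $r=1$, the limit in (b) is $\hat\vartheta=\xi I(\xi^2>\chi_p^2)$. The GEE limit $\xi$ has mean squared error 1, whereas
$$\sup_\vartheta\E(\hat\vartheta-\vartheta)^2=p\{1+o(1)\},\qquad p\to\infty.$$
The upper bound follows from $(\hat\vartheta-\xi)^2\le\chi_p^2$. For the lower bound, take $\vartheta^2=cp$ with $c<1$, so that $P(\hat\vartheta=0)\to1$. Thus the local risk of the QIF can exceed that of the GEE by an arbitrarily large factor, although the working correlation is correct.

For the log link with an intercept, $(T_2)$ fails, but (b) remains true when $r=1$. In this case $H(\beta)$ depends only on the scalar $\delta$. The exterior product argument in the proof of Theorem \ref{iff} shows that it has a single limit as $\delta\to0$ with $\delta\ne0$, of dimension $\dim H_0+p$. The last term in \eqref{split} is therefore again $\omega_0\chi^2_p$.}
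\end{remark}

\section{The penalized and the regularized quadratic inference functions}
\label{penal}

We now consider the estimator of \cite{dqr2}. Let $\tilde\beta_n$ be a global minimizer on $\Omega$ of
$$Q_n^P(\beta)=Q_n(\beta)+n\sum_{k=1}^dp_{\lambda_n}(|\beta_k|).$$
The SCAD penalty $p_\lambda$ is continuous and nondecreasing. It equals $\lambda\theta$ for $0\le\theta\le\lambda$ and $(a+1)\lambda^2/2$ for $\theta\ge a\lambda$, where $a>2$. Write $\beta=(\beta_{(1)},\beta_{(2)})$, where the second block consists of the components that are zero in $\beta_0$. For this estimator, only the rank along the true submodel matters.

\vspace{2mm}
$(P)$ Near $\beta_0$, $\dim H(\beta)$ is constant on the set $\{\beta_{(2)}=0\}$.
\vspace{2mm}

By Proposition \ref{rank}, $(T_1)$ implies $(P)$ for every $\beta_0$, including those with $\delta_0=0$.

\begin{theorem}{\rm (Sparsity and normality of the penalized estimator)}
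\label{oracle}

Assume that the law is fixed, that $(P)$ holds, and that $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Then $P(\tilde\beta_{n(2)}=0)\to1$ and $\sqrt n(\tilde\beta_{n(1)}-\beta_{0(1)})\law\mathcal N(0,\Gamma_1)$. Here $\Gamma_1$ is given by \eqref{Gamma}, with $G$ replaced by its columns corresponding to $\beta_{(1)}$.
\end{theorem}

\pf We have $Q_n(\tilde\beta_n)\le Q_n(\beta_0)+O(n\lambda_n^2)$, and $Q_n(\beta_0)=O_P(1)$ by \eqref{local}. Lemma \ref{expand}(b) shows that $\tilde\beta_n$ is consistent. For large $n$, the penalty on $\beta_{(1)}$ is constant on a fixed small ball around $\beta_0$. Hence $Q_n(\tilde\beta_n)\le Q_n(\beta_0)$ with probability tending to one, and the same lemma gives $\sqrt n$-consistency.

The sparsity argument of \cite{fl} differentiates the criterion, so we apply it to a smooth minorant. Choose columns of $F$ that form a basis of $H_0$ at $\beta_0$, and let $\underline Q_n$ be the QIF built from these columns only. By \eqref{sup}, $\underline Q_n\le Q_n$. By $(P)$, equality holds near $\beta_0$ on $\{\beta_{(2)}=0\}$.

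Uniformly over $\|\beta-\beta_0\|\le\rho/\sqrt n$, the reduced score is $O_P(n^{-1/2})$ and the inverse of its second-moment matrix is $O_P(1)$, by Lemma \ref{expand}(a). The derivatives of the score and of that matrix are bounded by $K\Pn(1+\|e\|^2)$. Thus $\nabla\underline Q_n=O_P(\sqrt n)$ on this ball. With $\beta'=(\tilde\beta_{n(1)},0)$, and with probability tending to one,
$$0\ge Q_n^P(\tilde\beta_n)-Q_n^P(\beta')\ge\underline Q_n(\tilde\beta_n)-\underline Q_n(\beta')+n\lambda_n\|\tilde\beta_{n(2)}\|_1\ge\{n\lambda_n-O_P(\sqrt n)\}\|\tilde\beta_{n(2)}\|_1 .$$
This proves sparsity. Consequently, with probability tending to one, $\tilde\beta_n$ minimizes $Q_n$ over the intersection $\Theta$ of $\{\beta_{(2)}=0\}$ with a small ball. By $(P)$, $\cK(\Theta)=\{(h,H_0):h_{(2)}=0\}$, and Theorem \ref{limit} gives the normal limit. \eop

Theorem \ref{oracle} is a pointwise statement. To obtain inference that is also valid near the singular set, let $\hat\beta_n^\epsilon$ minimize $Q_n^{\epsilon_n}$ on $\Omega$. Regularizing the weight matrix is not a new idea; see \cite{hs}, and \cite{dv} for Wald tests. The next theorem determines how much regularization is needed. With all quantities evaluated at $\hat\beta_n^\epsilon$, put $\hat G=\Pn(F^TAX)$, $\hat W=(C_n+\epsilon_nI)^{-1}$ and
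$$\hat B=(\hat G^T\hat W\hat G)^{-1}\hat G^T\hat W,\qquad \hat\Gamma_n=\hat B\,\Pn(\omega qq^T)\,\hat B^T .$$

\begin{theorem}{\rm (Sharp ridge condition)}
\label{ridge}

Let $\epsilon_n>0$ and $\epsilon_n\to0$.

{\rm (a)} If $n\epsilon_n\to\infty$, then, whatever the rate at which $\beta_n\to\beta_0$,
$$\hat\Gamma_n^{-1/2}\sqrt n(\hat\beta_n^\epsilon-\beta_n)\law\mathcal N(0,I_d).$$
If, in addition, the law is fixed, then $\hat\Gamma_n\to\Gamma_0$ in probability and, uniformly over bounded $h$,
\begin{equation}
Q_n^{\epsilon_n}(\beta_0+h/\sqrt n)=\|\Pi_0(Z_n-Dh)\|^2+o_P(1). \label{classical}
\end{equation}

{\rm (b)} Suppose that $n\epsilon_n\to\eta<\infty$, in the setting of Theorem \ref{wishart}(b) with $r=1$ and a fixed law. Then $\sqrt n(\hat\beta_n^\epsilon-\beta_0)$ does not converge to $\mathcal N(0,\Gamma_0)$ along any subsequence.
\end{theorem}

\pf (a) Let
$$S_n=\{\E[F(\beta_n)^T\Sigma F(\beta_n)]+\epsilon_nI\}^{-1/2},\qquad a_n(h)=F(\beta_n+h/\sqrt n)S_n,\qquad \bar a_n=a_n(0).$$
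The columns of $\bar a_n$ lie in $H(\beta_n)$ and have norm at most 1. So $\|\bar a_n\|_\infty=O(1)$, by Lemma \ref{repro}. Since $\|S_n\|\le\epsilon_n^{-1/2}$, Cauchy's estimates give $|a_n-\bar a_n|_\rho=O\{(n\epsilon_n)^{-1/2}\}=o(1)$. Put $G_n=\E(\bar a_n^TA_0X)$. By Lemma \ref{expand}(a), at $\beta=\beta_n+h/\sqrt n$ and uniformly over bounded $h$,
$$\sqrt nS_nq_n=\Gn(\bar a_n)-G_nh+o_P(1),\qquad S_n(C_n+\epsilon_nI)S_n=I+o_P(1).$$
Therefore $Q_n^{\epsilon_n}(\beta)=\|\Gn(\bar a_n)-G_nh\|^2+o_P(1)$. Moreover,
$$\|G_nh\|^2=\sup_c\left\{2c^T\E[F(\beta_n)^TA_0X]h-c^TS_n^{-2}c\right\}\ge K^{-1}\|h\|^2,$$
as is seen by restricting $c$ to the first block. Lemma \ref{expand}(b) gives tightness, and hence
$$\sqrt n(\hat\beta_n^\epsilon-\beta_n)=B_n\Gn(\bar a_n)+o_P(1),\qquad B_n=(G_n^TG_n)^{-1}G_n^T .$$
The matrices $\Gamma^{(n)}=B_n\E(\bar a_n^T\Sigma^*\bar a_n)B_n^T$ are bounded. Their eigenvalues are bounded away from zero, by the Cauchy--Schwarz inequality and the identity $\E(B_n\bar a_n^TA_0X)=I_d$. As in Lemma \ref{expand}(a), $S_n\hat G=G_n+o_P(1)$, so $\hat BS_n^{-1}=B_n+o_P(1)$ and $\hat\Gamma_n=\Gamma^{(n)}+o_P(1)$. Applying \eqref{D2} along subsequences proves the first claim.

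For a fixed law, $F(\beta_0)$ annihilates the null space of $C$, so $\bar a_n\to F(\beta_0)(C^+)^{1/2}$ uniformly. The inner products of $g$ with the columns of this limit have sum of squares $\|\Pi_0g\|^2$. This gives \eqref{classical}, and $\Gamma^{(n)}\to\Gamma_0$.

(b) The null space of $c\mapsto F(\gamma,0)c$ has dimension $p$ and does not depend on $\gamma$. Let $(U_1,U_2)$ be an orthogonal matrix in which $U_2$ spans this space. In the norm $|\cdot|_\rho$,
$$F(\beta_0+h/\sqrt n)\,(U_1,\sqrt nU_2)\longrightarrow(F(\beta_0)U_1,\ h_\delta\dot F),\qquad \dot F=\partial_\delta F(\beta_0)U_2.$$
By the proof of Theorem \ref{wishart}, the columns of $\dot F$ are independent modulo $H_0$. Let $b_k>0$ be the squared singular values of $(I-\Pi_0)\dot F$, and $\psi_k$ its left singular vectors. Substitute $c=U_1c_1+\sqrt nU_2c_2$ in \eqref{sup} and use Lemma \ref{expand}(a). Since $Dh\in H_0$, we obtain, uniformly on compact subsets of $\{h_\delta\ne0\}$,
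$$Q_n^{\epsilon_n}(\beta_0+h/\sqrt n)=\|\Pi_0(Z_n-Dh)\|^2+\sum_{k=1}^p\frac{b_kh_\delta^2}{b_kh_\delta^2+\eta}\,\langle\psi_k,Z_n\rangle^2+o_P(1).$$

The estimator is $\sqrt n$-consistent, by Lemma \ref{expand}(b) and $Q_n^{\epsilon_n}\le Q_n$. Let $\hat\vartheta$ be a subsequential limit of $(n\cJ/\omega_0)^{1/2}\hat\delta_n^\epsilon$, taken jointly with $Z_n$. Either $\hat\vartheta=0$, or $\hat\vartheta$ minimizes $(t-\xi)^2+\pi(t)$ over $t\ne0$. Here $\omega_0\pi(t)$ is the limit of the above sum at $h_\delta=(\omega_0/\cJ)^{1/2}t$.

If $\eta>0$, then $t\pi'(t)>0$ for $t\ne0$, so $|\hat\vartheta|<|\xi|$ almost surely. If $\eta=0$, then $\pi$ does not depend on $t$ and is a $\chi_p^2$ variable, so $\hat\vartheta\in\{0,\xi\}$. In this case, comparison with $\min_{\Omega_0}Q_n^{\epsilon_n}\le\min_{\Omega_0}Q_n$ shows that $\hat\vartheta=0$ when $\xi^2<\pi$. In both cases $\E\hat\vartheta^2<1$, whereas $\mathcal N(0,\Gamma_0)$ would give $\E\hat\vartheta^2=1$. \eop

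By \eqref{classical}, a choice such as $\epsilon_n=n^{-1/2}$ also restores the usual limits of the test statistics. In the setting of Theorem \ref{wishart}(b), with a fixed law, the regularized version of $LR_n/\omega_0$ tends to $\chi^2_r$. At points of maximal rank, the correction leaves the limiting distribution unchanged.

\section{Numerical results}
\label{numerical}

We evaluate the limit in Theorem \ref{wishart}(b) for $r=1$. The values below come from a closed formula, and we do not report a finite-sample simulation. For even $p$, we have $P(\chi_p^2>x)=e^{-x/2}\sum_{j<p/2}(x/2)^j/j!$. Expanding
$$\E e^{-(1-s)\xi^2/2}=(2-s)^{-1/2}\exp\left\{-\frac{\vartheta^2(1-s)}{2(2-s)}\right\}$$
in powers of $s$ gives
$$\lim_{n\to\infty}P(\hat\delta_n=0)=2^{-1/2}e^{-\vartheta^2/4}\sum_{j<p/2}2^{-j}L_j^{(-1/2)}(-\vartheta^2/4),$$
where the $L_j^{(-1/2)}$ are generalized Laguerre polynomials.

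\begin{table}[htbp]
\caption{Limiting probability that the unpenalized pseudo-QIF estimate of the coefficient of a single time-varying covariate is exactly zero. The true coefficient equals $\vartheta$ GEE standard errors, and $p$ is the number of time-invariant covariates, including the intercept.}
\label{tab}
\begin{center}
\begin{tabular}{lrrrrr}
\toprule
 & $p=2$ & $p=4$ & $p=6$ & $p=8$ & $p=10$\\
\midrule
$\vartheta=0$ & 0.707 & 0.884 & 0.950 & 0.978 & 0.990\\
$\vartheta=1$ & 0.551 & 0.757 & 0.865 & 0.924 & 0.957\\
$\vartheta=2$ & 0.260 & 0.455 & 0.610 & 0.727 & 0.813\\
$\vartheta=3$ & 0.075 & 0.177 & 0.294 & 0.413 & 0.525\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Under the nonsingular theory, every entry of Table \ref{tab} would be zero. Since $LR_n=0$ whenever $\hat\delta_n=0$, the entries also bound the power of the QIF test. For $p=10$ and $\vartheta=3$, its limiting power is below $0.48$ for every positive critical value. The two-sided 5\% Wald test based on the GEE has limiting power $0.85$ at the same alternative. The loss therefore cannot be repaired by recalibrating the test, and the criterion itself has to be changed, as in Theorem \ref{ridge}.

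\end{document}
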